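# On the limit covariance of kernel density estimators for linear processes whose innovations may have atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the marginal density of a one-sided linear process $X_t=\sum_{j\ge0}a_jZ_{t-j}$ whose i.i.d. square integrable innovations may be discrete. We assume a kernel of bounded variation, a decay condition satisfied by $a_j=O(j^{-a})$ with $a>3/2$, and a Fourier condition on the whole series in place of smoothness of the innovations. For all bandwidths with $b_n\to0$ and $nb_n\to\infty$ we prove asymptotic normality at every finite set of points and determine the limit covariance. It is that of the independent case unless the innovations have an atom and $X_t-\rho X_{t-k}$ is a finite moving average for some $\rho$ and $k\ge1$. For these exceptional processes it is given by an explicit series, and asymptotic independence fails at some pairs of points if the kernel is positive near zero. The exponent in the Fourier condition is sharp. No joint densities are required.

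**1. Introduction.** Suppose that we observe $X_1,\dots,X_n$ from the process
$$X_t=\sum_{j=0}^\infty a_jZ_{t-j},\qquad a_0=1,\quad \sum_j a_j^2<\infty,$$
where the $Z_t$ are i.i.d., $EZ_0=0$ and $0<EZ_0^2<\infty$. The density $f$ of $X_0$ is estimated by
$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$
Throughout, the bandwidths are arbitrary subject to $b_n\to0$ and $nb_n\to\infty$. Put $T_n(x)=(nb_n)^{1/2}(f_n(x)-Ef_n(x))$. We say that the *i.i.d. limit* holds if, for all distinct $x_1,\dots,x_s$, the variables $T_n(x_i)$ converge jointly to independent centred normal variables with variances $f(x_i)\int K^2$.

Chanda [2] obtained asymptotic normality at one point, and Hallin and Tran [6] at several points. The note [13], from which we start, proved the i.i.d. limit for all bandwidths when $a_j=O(j^{-a})$, $a>2$, and the characteristic function $\phi$ of $Z_0$ satisfies
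$$\int|u\phi(u)|\,du<\infty.\tag{1.1}$$
Wu and Mielniczuk [12] reached $\sum|a_j|<\infty$ for innovations with a Lipschitz density. Wang and Woodroofe [11] work with joint densities of the pairs $(X_0,X_k)$.

In all these results the joint densities make the covariances at nonzero lags negligible. When the innovations have atoms, $f$ may be smooth while every pair $(X_0,X_k)$ has a singular law. The conclusion itself can then fail. In a first-order autoregression, a visit near $x$ is followed with positive probability by a visit near $\rho x+z$, where $z$ is an atom. Such clustering is familiar from periodic points of expanding maps [4]; see [9] for density estimation in that setting.

Our aim is to determine which linear processes produce it. We show, under the assumptions of Section 2, that the i.i.d. limit can fail only if $Z_0$ has an atom and
$$\sum_ja_jz^j=\frac{P(z)}{1-\rho z^k}$$
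for a polynomial $P$, and we compute the limit in that case. The relation must hold exactly. For example, with innovations that are sums of three independent signs, the i.i.d. limit fails for $a_j=2^{-j}$ and holds for $a_j=(2^{-j}+10^{-j})/2$. In both cases all bivariate laws are singular.

The main step converts clustering at a single pair of points into an additive functional equation, which forces the law of $(X_0,X_k)$ to charge a straight line. For several classes of innovations our Fourier condition follows from smoothness of $f$ alone (Corollary 3.6). We also find all filters, within our decay class, for which (1.1) can be dropped altogether (Corollary 3.7).

Our decay condition is stronger than that of [12], so the gain concerns the innovations. We do not know whether a fixed number of derivatives of $f$ can replace the Fourier condition for every innovation law.

**2. Assumptions and the main result.** Put $\sigma_m=(\sum_{j\ge m}a_j^2)^{1/2}$, and let $\hat f(u)=\prod_j\phi(a_ju)$ be the characteristic function of $X_0$.

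(B.1) $K$ is a probability density of bounded variation.

(B.2) $\sum_{m\ge1}(\sigma_m/m)^{1/2}<\infty$.

(B.3) For some $\theta\in(0,1)$,
$$\sup_{t_0,t_1,\ldots\in\mathbb R}\ \int\prod_{j\ge0}|\phi(a_ju+t_j)|^\theta\,du<\infty .$$

Condition (B.2) holds if $a_j=O(j^{-a})$ with $a>3/2$. By Hölder's inequality, (1.1) gives $\int|\phi|^{2/3}<\infty$, and hence (B.3). With $\theta=2$, the bound in (B.3) would say exactly that $f\in L^2$ (Lemma 3.5).

Write $X_t=S_{t,m}+R_{t,m}$, where $S_{t,m}=\sum_{j<m}a_jZ_{t-j}$. If $Z_0$ has an atom, let $\mathcal L$ be the set of $k\ge1$ for which there are $\rho_k$ and $m_k$ such that
$$a_{j+k}=\rho_ka_j\quad\text{for all }j\ge m_k .$$
If $Z_0$ has no atom, let $\mathcal L=\emptyset$. We call the process *exceptional* if $\mathcal L\neq\emptyset$.

**Theorem 2.1.** *Let (B.1)–(B.3) hold. Then $X_0$ has a bounded continuous density $f$. For any distinct $x_1,\dots,x_s$, the vector $(T_n(x_1),\dots,T_n(x_s))$ converges in law to a centred normal vector with covariances $\Sigma(x_i,x_j)$, given as follows.*

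(i) *If the process is not exceptional, then $\Sigma(x,y)=1_{\{x=y\}}f(x)\int K^2$.*

(ii) *If it is exceptional, then $0<|\rho_k|<1$ for $k\in\mathcal L$, each $R_{0,m}$ has a bounded continuous density $g_m$, and*
$$\Sigma(x,y)=1_{\{x=y\}}f(x)\int K^2+\sum_{k\in\mathcal L}\big(\gamma_k(x,y)+\gamma_k(y,x)\big),$$
*where the series converges and*
$$\gamma_k(x,y)=E\Big[g_{m_k}(x-S_{0,m_k})\,1_{\{X_k-\rho_kX_0=y-\rho_kx\}}\Big]\int K(w)K(\rho_kw)\,dw .$$
*If moreover $K>0$ near $0$, then for every $x$ in some open interval there is $y\ne x$ with $\Sigma(x,y)>0$.*

Thus, for kernels positive near zero, the i.i.d. limit holds if and only if the process is not exceptional. Remark 2 shows that this is false if $\theta=1$ is allowed in (B.3).

**3. Auxiliary results and proofs.** We write $b=b_n$. The letter $C$ denotes constants independent of $n$. The first lemma adapts the linearity test of Blum, Luby and Rubinfeld [1].

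**Lemma 3.1.** *Let $h_1,h_2,h_3$ be real Borel functions with $h_1(x)+h_2(y)=h_3(x+y)$ on a Borel set $A\subset\mathbb R^2$ of positive measure. Then there are $\rho,c$ such that $\{(x,y)\in A:h_1(x)=\rho x+c\}$ has positive measure.*

*Proof.* Move a density point of $A$ to the origin and rescale both variables by the same factor. We may then assume that $[-3,3]^2\setminus A$ has measure less than $\varepsilon=1/100$.

Fix $|t|\le1$. For $(x,y)\in[-2,2]^2$ outside a set of measure $2\varepsilon$, both $(x+t,y)$ and $(x,y+t)$ lie in $A$. Hence
$$h_1(x+t)-h_1(x)=h_2(y+t)-h_2(y).$$
Fixing a suitable $y$, we obtain a number $L(t)$ such that
$$h_1(x+t)-h_1(x)=L(t)\tag{3.1}$$
for all $x\in[-2,2]$ outside a set of measure $\varepsilon$.

Let $|t|,|t'|,|t+t'|\le1$. For some $x\in[-1,1]$, (3.1) holds for each of the pairs $(x,t)$, $(x+t,t')$ and $(x,t+t')$. Thus $L(t+t')=L(t)+L(t')$. Choose $M$ with $|h_1|\le M$ on $[-3,3]$ outside a set of measure $\varepsilon$. Then (3.1) gives $|L|\le2M$. A bounded additive function on $[-1,1]$ is linear, so $L(t)=\rho t$.

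By Fubini's theorem, $h_1(x')-\rho x'=h_1(x)-\rho x$ for $(x,x')\in[0,1]^2$ outside a set of measure $2\varepsilon$. Hence $h_1(x)-\rho x$ equals a constant $c$ on $[0,1]$ outside a set of measure $2\varepsilon$. The set in the lemma has measure at least $1-3\varepsilon$. ∎

The next lemma is a planar form of Wiener's theorem on atoms. It uses a fourth Fourier moment to count additive quadruples, as in Gowers [5].

**Lemma 3.2.** *Let $(X,Y)$ have characteristic function $\chi$. Suppose that $X$ has a density $f\in L^2$ and that $P(Y=\rho X+c)=0$ for all $\rho,c$. Then*
$$\lim_{N\to\infty}\frac1{2N}\int_{-N}^N\int_{\mathbb R}|\chi(u,v)|^4\,du\,dv=0 .$$

*Proof.* Using conditional quantiles, we may take $Y=H(X,\tau)$, where $H$ is Borel and $\tau$ is uniform on $(0,1)$ and independent of $X$. Then $\chi(\cdot,v)$ is the Fourier transform of $F_v(x)=f(x)\int_0^1e^{ivH(x,t)}dt$. Plancherel's theorem for $F_v*F_v$ gives
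$$\int|\chi(u,v)|^4du=2\pi\int e^{ivW}d\Lambda .$$
Here $\Lambda$ is the measure on $\mathbb R^3\times(0,1)^4$ with density $f(x)f(y)f(z)f(x+y-z)$, of total mass $\|f*f\|_2^2<\infty$, and
$$W=H(x,t)+H(y,t_2)-H(z,t_3)-H(x+y-z,t_4).$$
By dominated convergence, the limit in the lemma equals $2\pi\Lambda(W=0)$.

Suppose that it is positive. Fixing suitable $z,t_2,t_3,t_4$, we obtain Borel functions $h_2,h_3$ for which
$$B=\{(x,t,y):f(x)>0,\ H(x,t)+h_2(y)=h_3(x+y)\}$$
has positive Lebesgue measure. By Fubini's theorem, so has
$$B'=\{(x,t,y)\in B:(x,t,y_0)\in B\}$$
for some $y_0$. On $B'$ we have $H(x,t)=h_1(x)$, where $h_1(x)=h_3(x+y_0)-h_2(y_0)$.

Let $A$ consist of those $(x,y)$ for which $\{t:(x,t,y)\in B'\}$ has positive measure. Lemma 3.1 applies to $A$. It shows that $f(x)>0$ and $H(x,t)=\rho x+c$ on a set of $(x,t)$ of positive measure. Thus $P(Y=\rho X+c)>0$, a contradiction. ∎

**Lemma 3.3.** *If (B.3) holds, $k\ge1$ and $k\notin\mathcal L$, then*
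$$\sup_{x,y}P(|X_0-x|\le h,\ |X_k-y|\le h)=o(h)\qquad(h\to0).$$

*Proof.* We use Lévy's theorem [8]: if the sum of an a.s. convergent series of independent variables has an atom, then the product of the largest point masses of the summands is positive.

In the series for $X_k-\rho X_0$, the coefficient of $Z_k$ is $1$, and that of $Z_{-j}$ is $a_{j+k}-\rho a_j$ for $j\ge0$. Either $Z_0$ has no atom, or infinitely many of these coefficients are nonzero. Since $Z_0$ is nondegenerate, $X_k-\rho X_0$ has no atom for any $\rho$. Also $f\in L^2$, by (B.3) with all $t_j=0$. So Lemma 3.2 applies to $(X_0,X_k)$.

The characteristic function of this pair satisfies
$$|\chi(u,v)|\le\prod_{j\ge0}|\phi(a_ju+a_{j+k}v)|.$$
By (B.3), $\sup_v\int|\chi(u,v)|^\theta du<\infty$. With $\beta=(1-\theta)/(4-\theta)>0$, Hölder's inequality gives
$$\int|\chi|\,du\le\Big(\int|\chi|^\theta du\Big)^{1-\beta}\Big(\int|\chi|^4du\Big)^{\beta}\le C\Big(\int|\chi|^4du\Big)^\beta .$$
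Esseen's inequality [3], obtained by majorizing the indicator of a square by a product of Fejér kernels, bounds the supremum in the lemma by $Ch^2\iint_{|u|,|v|\le1/h}|\chi|$. By Jensen's inequality and Lemma 3.2, this is at most
$$Ch\Big(\frac h2\int_{-1/h}^{1/h}\int|\chi|^4\,du\,dv\Big)^\beta=o(h).\qquad∎$$

We next show that normality does not depend on the absence of clustering. The argument combines Hannan's projections [7], approximation by finitely dependent variables as in [11], and Bernstein blocks as in [13]. Put
$$c_{n,k}(x,y)=b^{-1}\operatorname{Cov}\Big(K\Big(\frac{x-X_0}b\Big),K\Big(\frac{y-X_k}b\Big)\Big).$$

**Lemma 3.4.** *Let (B.1) and (B.2) hold, and let $X_0$ have a bounded density.*

(a) *The quantity $\sup_n\sum_{k\ge L}|c_{n,k}(x,y)|$ is finite for $L=0$ and tends to $0$ as $L\to\infty$.*

(b) *If the covariance matrices of $(T_n(x_i))_{i\le s}$ converge to $\Sigma$ along a subsequence, then these vectors converge in law to $N(0,\Sigma)$ along it.*

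*Proof.* Fix real $\lambda_1,\dots,\lambda_s$. Put $G(w)=\sum_i\lambda_iK((x_i-w)/b)$ and $\xi_t=G(X_t)$. Then $\|G\|_1\le Cb$, the total variation of $G$ is at most $C$, $|\xi_t|\le C$ and $E|\xi_t|\le Cb$.

Let $Q(U,h)=\sup_wP(w\le U\le w+h)$. For any random variable $U$,
$$E|G(U+w)|\le CQ(U,b),\qquad E|G(U+w)-G(U+w')|\le CQ(U,|w-w'|).\tag{3.2}$$
The first bound holds because $\sum_l\sup_{[lb,(l+1)b]}|G|\le C$. For the second, bound the increment of $G$ by the variation measure of the closed interval between the arguments and use Fubini's theorem.

The variables $S_{t,m}$ and $R_{t,m}$ are independent, their sum has a bounded density, and $P(|R_{t,m}|\le C\sigma_m)\ge1/2$. Therefore
$$Q(S_{t,m},h)\le C(h+\sigma_m).\tag{3.3}$$
Let $\mathcal F_t=\sigma(Z_u:u\le t)$. For $k\ge1$, apply (3.2) with $U=S_{k,k}$ to get
$$E(|\xi_k|\mid\mathcal F_0)\le C(b+\sigma_k),\qquad|E(\xi_k\mid\mathcal F_0)-E\xi_k|\le C(|R_{k,k}|+\sigma_k).\tag{3.4}$$
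Consequently
$$\operatorname{Var}E(\xi_k\mid\mathcal F_0)\le C\min\{b(b+\sigma_k),\sigma_k^2\}\le Cb\sigma_k .$$

Let $P_t=E(\cdot\mid\mathcal F_t)-E(\cdot\mid\mathcal F_{t-1})$ and $\pi_k=\|P_0\xi_k\|_2$. The last variance equals $\sum_{j\ge k}\pi_j^2$. By the Cauchy–Schwarz inequality,
$$\sum_{2^i\le k<2^{i+1}}\pi_k\le C(b\,2^i\sigma_{2^i})^{1/2}.$$
By Cauchy condensation, (B.2) says that $\sum_i(2^i\sigma_{2^i})^{1/2}<\infty$. In particular $\sum\sigma_m<\infty$ and $m\sigma_m\to0$. Since $\pi_0\le Cb^{1/2}$, we obtain
$$\sum_{k\ge L}\pi_k\le b^{1/2}\varepsilon_L,\tag{3.5}$$
where the $\varepsilon_L$ are finite, independent of $n$, and tend to $0$.

If $\xi'_t$ is a second sequence of the same form, orthogonality of the $P_t$ gives $|\operatorname{Cov}(\xi_0,\xi_k')|\le\sum_{j\ge0}\pi_j\pi'_{j+k}$. This proves (a). Orthogonality also gives, for every finite $I\subset\mathbb Z$,
$$\operatorname{Var}\sum_{t\in I}\xi_t\le|I|\Big(\sum_{k\ge0}\|P_0\xi_k\|_2\Big)^2.\tag{3.6}$$
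This inequality holds for any stationary square integrable function of $(Z_t,Z_{t-1},\dots)$.

To prove (b), use $m\sigma_m\to0$ to choose integers $q=q_n\ge1$ with $qb\to0$ and $\sigma_q/b\to0$. Put
$$\eta_t=E(\xi_t\mid Z_t,\dots,Z_{t-q+1}).$$
By (3.2) and (3.3),
$$\|\xi_t-\eta_t\|_2^2\le CE|\xi_t-\eta_t|\le C\sigma_q=o(b).$$
Conditional expectations with respect to sets of innovations commute. Hence $\|P_0\eta_k\|_2\le\pi_k$, and the first bound in (3.4) holds for $\eta_k$. For each $L$,
$$\sum_k\|P_0(\xi_k-\eta_k)\|_2\le L\,o(b^{1/2})+2b^{1/2}\varepsilon_L .$$
By (3.6), $\operatorname{Var}\sum_{t=1}^n(\xi_t-\eta_t)=o(nb)$.

Divide $\{1,\dots,n\}$ into alternating blocks of lengths $p=\lfloor1/b\rfloor$ and $q$. There are $l\sim nb$ complete pairs of blocks. Only $o(n)$ indices lie outside the $l$ large blocks, so by (3.5) and (3.6) they contribute variance $o(nb)$.

The sums $U_1,\dots,U_l$ of the $\eta_t$ over the large blocks are i.i.d. Successive conditioning in (3.4) yields
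$$E|U_1|^3\le6\sum_{1\le t_1\le t_2\le t_3\le p}E|\eta_{t_1}\eta_{t_2}\eta_{t_3}|\le Cpb\Big(1+\sum_{k=1}^p(b+\sigma_k)\Big)^2\le C .$$
Thus $(nb)^{-3/2}\sum_iE|U_i-EU_i|^3\to0$. Lyapunov's theorem applies, or Chebyshev's inequality if the limit variance is zero. The Cramér–Wold device completes the proof. ∎

**Proof of Theorem 2.1.** Condition (B.3) with all $t_j=0$ gives $\hat f\in L^1$, so $f$ exists and is bounded and continuous. We have
$$\operatorname{Cov}(T_n(x),T_n(y))=c_{n,0}(x,y)+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big(c_{n,k}(x,y)+c_{n,k}(y,x)\big).$$
By Lemma 3.4 it suffices to find the limit of each $c_{n,k}(x,y)$. Up to an error $O(b)$, this quantity equals
$$d_{n,k}=b^{-1}E\Big[K\Big(\frac{x-X_0}b\Big)K\Big(\frac{y-X_k}b\Big)\Big].$$
The kernel is bounded and vanishes at infinity. Dominated convergence therefore gives $d_{n,0}\to1_{\{x=y\}}f(x)\int K^2$.

Let $k\ge1$ and $k\notin\mathcal L$. For every $M>0$,
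$$d_{n,k}\le Cb^{-1}P(|X_0-x|\le Mb,\ |X_k-y|\le Mb)+C\int_{|w|>M}K(w)\,dw .$$
Lemma 3.3 shows that $d_{n,k}\to0$. This proves (i).

Now let the process be exceptional. Infinitely many $a_j$ are nonzero, since otherwise $X_0$ would have an atom. As $a_j\to0$, it follows that $0<|\rho_k|<1$ for $k\in\mathcal L$.

For each $w$, Wiener's theorem on atoms gives
$$\liminf_{N\to\infty}\frac1{2N}\int_{-N}^N|\phi(w+t)|^\theta dt\ge\lim_{N\to\infty}\frac1{2N}\int_{-N}^N|\phi(w+t)|^2dt=\sum_zP(Z_0=z)^2>0 .$$
In (B.3), put $t_j=0$ for $j\ge m$ and average over $(t_0,\dots,t_{m-1})\in[-N,N]^m$. Fatou's lemma gives $\int\prod_{j\ge m}|\phi(a_ju)|^\theta du<\infty$. Hence $g_m$ exists and is bounded and continuous.

Fix $k\in\mathcal L$, and write $\rho=\rho_k$, $m=m_k$ and $V=X_k-\rho X_0$. The pair $(V,S_{0,m})$ depends only on $Z_{-m+1},\dots,Z_k$, so it is independent of $R_{0,m}$. Integrating out $R_{0,m}$, we get
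$$d_{n,k}=E\int K(w)\,K\Big(\rho w+\frac{y-\rho x-V}b\Big)\,g_m(x-bw-S_{0,m})\,dw .$$
By dominated convergence, $d_{n,k}\to\gamma_k(x,y)$. Lemma 3.4 now gives the formula in (ii) and the convergence of its series.

Finally, let $z$ be an atom of $Z_0$. The event $Z_{-m+1}=\dots=Z_k=z$ has positive probability, and on it $V$ and $S_{0,m}$ equal constants $v_0$ and $s_0$. If $K>0$ near $0$, then $\gamma_k(x,\rho x+v_0)>0$ on the nonempty open set $\{x:g_m(x-s_0)>0\}$. All terms of $\Sigma$ are nonnegative, and $\rho x+v_0=x$ for only one $x$. ∎

The following observation is used to verify (B.3).

**Lemma 3.5.** *Let $\psi$ be the characteristic function of a centred square integrable law, and let $J\subset\{0,1,\dots\}$. For all real $t_j$,*
$$\int\prod_{j\in J}|\psi(a_ju+t_j)|^2du\le\int\prod_{j\in J}|\psi(a_ju)|^2du .$$

*Proof.* Suppose that the right side is finite. Let the $W_j$ be independent with characteristic function $\psi$. Then $U=\sum_Ja_jW_j$ has a density $g\in L^2$. If only finitely many $t_j$ are nonzero, $\prod_J\psi(a_ju+t_j)$ is the Fourier transform of
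$$g(x)\,E\big(e^{i\sum t_jW_j}\mid U=x\big),$$
whose modulus is at most $g(x)$. Plancherel's theorem gives the claim.

In general, replace $t_j$ by $0$ for $j\ge N$ and use Fatou's lemma, noting that $\prod_{j\ge N}|\psi(a_ju)|\to1$. ∎

**Remark 1.** If $Z_0$ has no atom, (B.3) can be replaced by the requirement that $X_0$ have a bounded continuous density. Indeed, conditioning on $\mathcal F_{k-1}$ and using (3.2) gives $d_{n,k}\le CQ(Z_0,b)\to0$ for $k\ge1$.

**Remark 2** (sharpness of the exponent). Let $a_j=(2^{-j}+10^{-j})/2$, and let $Z_0$ be the sum of $r$ independent symmetric signs. This process is not exceptional. Take $K=\frac12 1_{[-1,1]}$.

The $2^m$ sums $\sum_{j<m}\pm a_j$ are $2^{1-m}$-separated, and $\sum_{j\ge m}a_j\le2^{1-m}$. So for $r=1$ every interval of length $2^{-m}$ has probability $O(2^{-m})$, and the density is bounded. Since $\phi=\cos^r$, Lemma 3.5 shows that the bound in (B.3) holds with $\theta=2/r$.

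For $r=3$, Theorem 2.1 gives the i.i.d. limit. Yet every pair $(X_0,X_k)$ has a singular law, because the range of $X_k-2^{-k}X_0$ is covered by $O(4^m)$ intervals of length $O(10^{-m})$.

For $r=2$, the bound holds with $\theta=1$, and $f$ is bounded and continuous. The event
$$Z_1=2,\qquad Z_0=\dots=Z_{-m+1}=0$$
has probability $2^{-m-2}$. On it, $|X_0|$ and $|X_1-2|$ are at most $2^{2-m}$. Taking the least $m$ with $2^{2-m}\le b$ shows that $\liminf_nc_{n,1}(0,2)>0$. Every $c_{n,k}$ is at least $-Cb$. By Lemma 3.4, every subsequential limit of $(T_n(0),T_n(2))$ is normal with strictly positive covariance. Hence part (i) of the theorem fails for $\theta=1$.

**Remark 3.** For $a_j=\rho^j$ we may take $m_k=0$, and then
$$\gamma_k(x,y)=f(x)\,P(S_{k,k}=y-\rho^kx)\int K(w)K(\rho^kw)\,dw .$$
Take $\rho=1/2$, with the kernel and innovations of Remark 2 and $r=3$. Then $X_0$ is a sum of three independent uniform variables on $[-2,2]$, and (B.3) holds by Lemma 3.5.

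For $x=y=2$, the probability above is the probability that three independent uniform variables on $\{0,\dots,2^k-1\}$ have sum $2(2^k-1)$. It equals $(2^{-k}+4^{-k})/2$. Hence $\Sigma(2,2)=\frac73f(2)\int K^2$, although $f$ is continuously differentiable.

For the corollaries, put $W=(Z_0-Z_1)/2$ and
$$D(u)=\sum_j\big(1-|\phi(a_ju)|^2\big)=2\sum_jE\sin^2(a_juW).$$
The function $\psi=\exp(-\frac\theta4(1-|\phi|^2))$ is the characteristic function of a symmetric compound Poisson law with finite variance, and $|\phi|^\theta\le\psi^2$. By Lemma 3.5, (B.3) therefore follows from
$$\int e^{-\theta D(u)/2}du<\infty\quad\text{for some }\theta\in(0,1).\tag{3.7}$$
Note also that the coefficients of an exceptional process with a density decay geometrically. For such a process,
$$D(u)\le C\sum_j\min(1,a_j^2u^2)\le C\log(2+|u|).\tag{3.8}$$

**Corollary 3.6.** *Under (B.1) and (B.2), the conclusions of Theorem 2.1 hold in each of the following cases.*

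(a) *$Z_0$ is distributed as a sum of three i.i.d. variables, for instance it is infinitely divisible, and $\int|u\hat f(u)|du<\infty$.*

(b) *$|\phi|\ge\delta$ for some $\delta\in(0,1)$, and $\hat f(u)=O(|u|^{-r})$ for some $r>\kappa:=\log(\delta^{-2})/(1-\delta^2)$.*

(c) *The series for $X_0$ splits into three subseries with square integrable densities.*

(d) *$Ee^{c|Z_0|}<\infty$ for some $c>0$, and $\log|\hat f(u)|/\log^2|u|\to-\infty$ as $|u|\to\infty$.*

*In case (d) the process is never exceptional.*

Case (a) moves condition (1.1) from the innovations to the density being estimated. The lower bound on $|\phi|$ in (b) holds whenever $Z_0$ has an atom of mass above $1/2$. Solomyak [10] proved that $\sum\pm\lambda^j$, with independent symmetric signs, has an $L^2$ density for almost every $\lambda\in(1/2,1)$. So (c) covers the first-order autoregression driven by such signs for almost every $\rho\in(2^{-1/3},1)$.

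*Proof.* (a) Write $\phi=\psi^3$, so that $|\phi|^{2/3}=|\psi|^2$. Hölder's inequality gives $\int|\hat f|^{2/3}<\infty$. Lemma 3.5 then gives (B.3) with $\theta=2/3$.

(b) By convexity, $-\log|\phi|^2\le\kappa(1-|\phi|^2)$. Thus $e^{-\theta D/2}\le|\hat f|^{\theta/\kappa}$, and (3.7) holds for $\theta$ close to $1$.

(c) Take $\theta=2/3$. Apply Hölder's inequality to the three subproducts, and Lemma 3.5 to each of them.

(d) By Remark 1 we may assume that $Z_0$ has an atom $z$. The real translates of $\phi$ are analytic and uniformly bounded in a strip, so they form a normal family. No limit of them vanishes identically, since
$$\Big|\frac1{2N}\int_{-N}^N\phi(w+t)e^{-itz}dt\Big|\to P(Z_0=z)\quad\text{uniformly in }w\in\mathbb R.$$

It follows that there are $c_1>0$ and $d$ with this property: for each real $w$, some monic polynomial $P$ of deg$\,P\le d$ satisfies $|\phi(w+t)|\ge c_1|P(t)|$ for $|t|\le1$. To see this, take any convergent sequence of translates. Surround $[-1,1]$ by a rectangle in the strip on whose boundary the limit does not vanish. Divide out the zeros inside, whose number is eventually constant, and use the minimum modulus principle. This excludes a sequence of counterexamples.

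Consequently the mean of $\log|\phi|$ over any interval of length $2h\le2$ is at least $-C\log(2/h)$.

Choose $\eta\in(0,1]$ with $\eta\max|a_j|\le\min\{1,(4E|Z_0|)^{-1}\}$. For large $|u_0|$, let $I=[u_0-\eta,u_0+\eta]$. At most $3D(u_0)$ indices satisfy $|\phi(a_ju_0)|<3/4$, and each of them has $|a_ju_0|\ge(4E|Z_0|)^{-1}$. For each such index, the mean of $\log|\phi(a_ju)|$ over $I$ is at least $-C\log|u_0|$.

For the other indices, $|\phi(a_ju)|\ge1/2$ on $I$. Their logarithms therefore sum to at least $-CD(u)$. Moreover
$$D(u)\le2D(u_0)+2D(u-u_0)\le2D(u_0)+C.$$
Altogether,
$$\sup_I\log|\hat f|\ge-C(1+D(u_0))\log|u_0| .$$
The hypothesis now gives $D(u)/\log|u|\to\infty$. This implies (3.7) and rules out (3.8). ∎

**Corollary 3.7.** *Let (B.1) and (B.2) hold. The following statements about $(a_j)$ are equivalent. Innovation laws are understood to be centred, nondegenerate and square integrable.*

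(i) *For every innovation law, $X_0$ has a bounded continuous density and the i.i.d. limit holds.*

(ii) *For every innovation law, $X_0$ has a square integrable density.*

(iii) *$\int\exp\big(-\varepsilon\sum_j\sin^2(a_ju)\big)du<\infty$ for every $\varepsilon>0$.*

*Proof.* Clearly (i) implies (ii). If $Z_0/2$ is a centred Poisson variable with parameter $\varepsilon/4$, the integrand in (iii) equals $|\hat f(u)|^2$. So (ii) implies (iii).

Assume (iii), and choose $c>0$ with $\alpha=P(|W|\ge c)>0$. Jensen's inequality and a change of variables give
$$\int e^{-D(u)/4}du\le E\Big[\int\exp\Big(-\frac\alpha2\sum_j\sin^2(a_juW)\Big)du\ \Big|\ |W|\ge c\Big]<\infty .$$
Thus (3.7) holds, and so does (B.3). Geometric decay of $(a_j)$ would give $\sum\sin^2(a_ju)\le C\log(2+|u|)$, contradicting (iii) for small $\varepsilon$. The process is therefore not exceptional, and Theorem 2.1(i) applies. ∎
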